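\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Err}{\mathtt{Err}}
\newcommand{\Dis}{\mathtt{Dis}}
\newcommand{\Lap}{\mathtt{Lap}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\title{Model-Agnostic Private Learning:\\ Fast Rates by Taking Square Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private Aggregation of Teacher Ensembles (PATE) uses unlabeled public data to
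turn an ordinary learner into a differentially private one. Liu, Zhu, Chaudhuri
and Wang proved that it learns every VC class at a fast rate under the Tsybakov
noise condition. Their proof imports five results, including the fast rate of
empirical risk minimization from localized empirical process theory. We prove
the same theorem, for the same algorithm and under the same hypotheses, without
importing any of them. The idea is to keep track of square roots of
probabilities. On that scale one error bound serves events of all sizes, and a
single inequality with a two-paragraph proof handles the teachers, their vote
and the student. The only outside facts we need are Sauer's lemma and the
inequalities of Markov and Hoeffding.
\end{abstract}

\section{Introduction}

A differentially private learner \citep{dwork2006} must behave almost
identically on two datasets that differ in one record. This demand rules out
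learning even thresholds on an interval \citep{alon2019littlestone}. The
obstacle disappears when unlabeled public data are available, and Private
Aggregation of Teacher Ensembles \citep{papernot2017,papernot2018} is a way to
use such data with a standard learning algorithm.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\small \emph{PATE in outline.} Each of $K$
teachers learns from its own share of the $n$ private examples. The teachers
vote on the labels of $m$ public points, and a private mechanism announces the
outcomes. A student learns from the announced labels and is released.}}
\end{center}

\citet{bassily2018} designed a mechanism for the vote that spends privacy only
on close outcomes. The main theorem of \citet{liu2021} says that, with this
mechanism and under the Tsybakov Noise Condition (TNC) with exponent $\tau$, the
student's excess risk over a class of VC dimension $d$ is
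\[
\tilde O\bigg(\frac dm+\Big(\frac{md^2}{n^2\epsilon^2}\Big)^{\frac{\tau}{4-3\tau}}\bigg).
\]
Their explanation is that the teachers gather around the best hypothesis $h^*$,
so that the student sees a lightly corrupted copy of the labels of $h^*$. To
make this rigorous one must pass between a sample and the population three
times, and they cite a different result for each passage. The first and deepest
is the fast rate of empirical risk minimization under TNC.

We keep their explanation and replace the machinery. All three passages face the
same difficulty: an event of probability $p$ is estimated from $N$ samples with
error about $\sqrt{p/N}$, which depends on the unknown $p$. The error in
$\sqrt p$, however, is at most about $1/\sqrt N$ whatever $p$ is. So the
textbook ghost-sample argument can be run on square roots, and it gives one
inequality that makes all three passages. Table~\ref{tab:compare} compares the
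two proofs.

\begin{table}[t]
\centering\small
\caption{What each part of the proof rests on.}\label{tab:compare}
\medskip
\begin{tabular}{p{0.25\textwidth}p{0.37\textwidth}p{0.29\textwidth}}
\toprule
\textbf{Part} & \textbf{\citet{liu2021}} & \textbf{This paper}\\
\midrule
Teachers are near $h^*$ & Cited fast rate under TNC & Lemma~\ref{lem:sqrt}\\[2pt]
Few votes are contested & Bernstein's inequality for each teacher, and a cited
counting lemma & Markov's inequality, and Lemma~\ref{lem:sqrt} for one event\\[2pt]
Other votes are released & Cited sparse vector guarantee & Laplace tail, directly\\[2pt]
Student is near $h^*$ & Cited uniform Bernstein inequality & Lemma~\ref{lem:sqrt}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Summary of results.}
\begin{enumerate}
\item We give a short direct proof that square roots of empirical probabilities
converge uniformly (Lemma~\ref{lem:sqrt}). Both directions of the deviation come
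from one argument.
\item We read off the teachers' fast rate by factoring a difference of squares
(Lemma~\ref{lem:teacher}). Talagrand's inequality, chaining and peeling are not
needed, and no scale parameter has to be tuned.
\item We deduce the theorem of \citet{liu2021} (Theorem~\ref{thm:main}) with
explicit constants. This includes checking that the requirements on the two
parameters of the algorithm, each of which depends on the other, can be met
together.
\end{enumerate}

\paragraph{Scope.} The contribution is the proof; the algorithm and the rate are
not new. The privacy guarantee of the algorithm, and the results of
\citet{liu2021} on agnostic and active learning, are separate statements that we
neither use nor reprove.

\section{Related Work}

\subsection{Private Learning with Public Data}
\citet{beimel2016} and \citet{alon2019public} learn VC classes privately by
building a finite cover from public data. \citet{block2024} give algorithms that
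need only an optimization oracle. These are different algorithms from PATE, and
we know of no proof of Theorem~\ref{thm:main} other than the original one. From
\citet{liu2021} we take the choice of $h^*$ as the reference point and the
comparison of the student with $h^*$ on the pseudo-labels. The observation that
accurate teachers rarely produce a close vote is due to \citet{bassily2018}, as
is the analysis of the voting mechanism. We write out what we need of both in
Steps 2 and 3.

\subsection{Fast Rates under Tsybakov Noise}
TNC originates with \citet{mammen1999} and \citet{tsybakov2004}. The rate that
\citet{liu2021} quote from \citet{hanneke2014} goes back to
\citet{massart2006}, who combine Talagrand's concentration inequality with
chaining and peeling. Those tools give sharper logarithmic factors than ours,
but Theorem~\ref{thm:main} does not track logarithms. For sharper bounds still,
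see \citet{zhivotovskiy2018} and \citet{hanneke2026}. The closest precedent for
Lemma~\ref{lem:teacher} is in \citet{dasgupta2007}, who split the difference of
two errors into two events and apply a relative deviation bound to each. We use
their splitting.

\subsection{Relative Deviation Inequalities}
Up to constants, Lemma~\ref{lem:sqrt} is a reformulation of the classical
relative deviation inequalities \citep{vapnik1974,anthony1993}, and the ghost
sample and random swaps in its proof come from that work. The complete proofs in
\citet{cortes2019} treat the two directions separately and need a lower bound on
the probability that a binomial variable exceeds its mean \citep{greenberg2014}.
\citet{portier2026} replaces that bound by a convexity lemma, treats the two
directions and the events missed by the sample in turn, and obtains better
constants. On the square-root scale a variance computation and the triangle
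inequality suffice. \citet{haussler1992} similarly symmetrizes in a metric,
namely $|u-v|/(\nu+u+v)$, which has a scale parameter $\nu$. That square roots
stabilize the variance of counts is an old idea \citep{anscombe1948}. They also
arise in recent work on estimation in Hellinger distance
\citep{compton2025,compton2026}.

\section{Preliminaries}

\subsection{Symbols and Notations}
Fix a distribution $\cD$ on $\cX\times\{0,1\}$ with marginal $\cD_\cX$, and a
class $\cH\subseteq\{0,1\}^\cX$ of VC dimension $d\ge1$. Write
\[
\Err(h)=\P_{(x,y)\sim\cD}[h(x)\ne y],\qquad
\Dis(h,g)=\P_{x\sim\cD_\cX}[h(x)\ne g(x)],
\]
and let $h^*$ minimize $\Err$ over $\cH$. Note that
$\Err(h)-\Err(h^*)\le\Dis(h,h^*)$. An empirical risk minimizer (ERM) is any
member of $\cH$ with the fewest mistakes on a given sample. The private data are
$n$ i.i.d.\ draws from $\cD$. The public data $x_1,\dots,x_m$ are i.i.d.\ draws
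from $\cD_\cX$, independent of the private data.

We write $\Lap(b)$ for a fresh Laplace variable of scale $b$. It is symmetric
and exceeds $bu$ with probability $e^{-u}/2$ for $u\ge0$. Logarithms are
natural. The notation $\tilde O$ hides polylogarithmic factors in
$m,n,1/\delta,1/\beta$ and the dependence on the constant $\eta$ of
Definition~\ref{def:tnc}. As usual in VC theory, we take the events and
selections that occur to be measurable.

\subsection{PATE and Model-Agnostic Private Learning}
Algorithm~\ref{alg:pate} is the procedure called PATE-PSQ by \citet{liu2021},
with the sparse vector mechanism of \citet{bassily2018} written in place. As in
their analysis, the teachers and the student are ERMs. The \emph{margin} of the
vote at $x$ is $\widehat\Delta(x)=\big|2\sum_{k=1}^K\hat h_k(x)-K\big|$. The
mechanism refuses to answer when a noisy version of the margin is small, and it
stops at the $T$-th refusal.

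\begin{algorithm}[ht]
\caption{PATE-PSQ \citep{bassily2018,liu2021}}\label{alg:pate}
\textbf{Input:} private and public data, positive integers $K,T$, privacy
parameters $\epsilon,\delta$.
\begin{algorithmic}[1]
\STATE Divide the private data at random into $K$ parts whose sizes differ by at
most one. Let $\hat h_k$ be an ERM on part $k$.
\STATE Set $\lambda=\big(\sqrt{2T(\epsilon+\log(2/\delta))}+\sqrt{2T\log(2/\delta)}\big)/\epsilon$
and $w=3\lambda\log(2(m+T)/\delta)$.
\STATE Draw $\hat w=w+\Lap(\lambda)$.
\FOR{$j=1,\dots,m$}
\STATE Set $\mathrm{dist}_j=\max\{0,\lceil\widehat\Delta(x_j)/2\rceil-1\}$.
\IF{$\mathrm{dist}_j+\Lap(2\lambda)>\hat w$}
\STATE Give $x_j$ the pseudo-label $\ind\big(\sum_k\hat h_k(x_j)\ge K/2\big)$.
\ELSE
\STATE Refuse $x_j$. Leave the loop if this is the $T$-th refusal; otherwise
redraw $\hat w=w+\Lap(\lambda)$.
\ENDIF
\ENDFOR
\STATE Give arbitrary pseudo-labels to the public points that have none.
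\end{algorithmic}
\textbf{Output:} an ERM $\hat h^S$ on the pseudo-labeled public data.
\end{algorithm}

\section{Main Results}

We state the theorem in Section~\ref{sec:statement}, prove two lemmas in
Section~\ref{sec:lemmas}, and apply them to the algorithm in
Section~\ref{sec:proof}.

\subsection{Learning Bound under TNC}\label{sec:statement}

We use the form of the noise condition that \citet{liu2021} work with, also
known as the Bernstein class condition. It does not require $h^*$ to be the
Bayes classifier.

\begin{definition}[Tsybakov noise condition]\label{def:tnc}
The pair $(\cD,\cH)$ satisfies TNC with exponent $\tau\in(0,1]$ and constant
$\eta\ge1$ if
\[
\Dis(h,h^*)\le\eta\,\big(\Err(h)-\Err(h^*)\big)^\tau\qquad\text{for all }h\in\cH .
\]
\end{definition}

\begin{theorem}[Utility of PATE under TNC; \citealp{liu2021}, Section 4.1]\label{thm:main}
Suppose that TNC holds with exponent $\tau$. Let $\beta\in(0,1)$,
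$\delta\in(0,1/2]$ and $0<\epsilon\le\log(1/\delta)$. There are parameters
\[
T=\tilde O\bigg(1+\Big(\frac{m^{2-\tau}d^\tau}{n^\tau\epsilon^\tau}\Big)^{\frac2{4-3\tau}}\bigg),
\qquad
K=O\bigg(\frac{\log(mT/\min\{\delta,\beta\})\sqrt{T\log(1/\delta)}}{\epsilon}\bigg),
\]
given in \eqref{eq:choice}, for which the output of Algorithm~\ref{alg:pate}
satisfies, with probability at least $1-\beta$,
\[
\Err(\hat h^S)\le\Err(h^*)+
\tilde O\bigg(\frac dm+\Big(\frac{md^2}{n^2\epsilon^2}\Big)^{\frac\tau{4-3\tau}}\bigg).
\]
\end{theorem}

\begin{remark}[Conventions]
The ranges of $\tau,\epsilon,\delta$ cover the standing assumptions listed under
Table~1 of \citet{liu2021}. The term $1$ in $T$ is implicit in their statement:
$T$ is a positive integer, and their proof also takes it to be at least
logarithmic.
\end{remark}

\begin{remark}[Sample complexity]
Excess risk $\alpha$ is reached with $m=\tilde O(d/\alpha)$ public points and
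$n=\tilde O\big(d^{3/2}/(\epsilon\,\alpha^{(2-\tau)/\tau})\big)$ private ones.
The realizable and bounded noise cases have $\tau=1$.
\end{remark}

\subsection{Square Roots of Probabilities}\label{sec:lemmas}

Everything comes from the identity $u-v=(\sqrt u-\sqrt v)(\sqrt u+\sqrt v)$.
Since $(\sqrt u+\sqrt v)^2$ lies between $u+v$ and $2(u+v)$, all $u,v\ge0$
satisfy
\begin{equation}\label{eq:squares}
(u+v)\big(\sqrt u-\sqrt v\big)^2\;\le\;(u-v)^2\;\le\;2(u+v)\big(\sqrt u-\sqrt v\big)^2 .
\end{equation}
The left inequality gives uniform convergence, and the right one gives the fast
rate.

\begin{lemma}[Uniform convergence of square roots]\label{lem:sqrt}
Let $\widehat P$ be the empirical measure of $N$ i.i.d.\ draws from a
distribution $P$. Let $\cA$ be a family of events whose indicators show at most
$M$ different patterns on any $2N$ points, and let $\gamma\in(0,1)$. With
probability at least $1-\gamma$,
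\[
\Big|\sqrt{\widehat P(A)}-\sqrt{P(A)}\Big|\le\sqrt{\frac{8\log(4M/\gamma)}N}
\qquad\text{for all }A\in\cA .
\]
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_N$ be the sample and $z'_1,\dots,z'_N$ an independent copy. For
an event $A$, let $a$ and $a'$ count the points of the two samples in $A$, and
let $\mu=NP(A)$. With $t=\sqrt{2\log(4M/\gamma)}\ge\sqrt2$, the claim is that
$|\sqrt a-\sqrt\mu|\le2t$ for all $A$. For a fixed $A$, the left half of
\eqref{eq:squares} gives
\[
\E\big(\sqrt{a'}-\sqrt\mu\big)^2\le\frac{\operatorname{Var}(a')}{\mu}\le1
\]
(if $\mu=0$, the left side is $0$). By Markov's inequality,
$|\sqrt{a'}-\sqrt\mu|\le t$ with probability at least $1/2$. Now suppose that
the first sample violates the claim, and fix an event $A$ on which it does. With
probability at least $1/2$ over the second sample we then have
$|\sqrt a-\sqrt{a'}|>t$, and hence $|a-a'|>t\sqrt{a+a'}$ by \eqref{eq:squares}.
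Therefore
\begin{equation}\label{eq:ghost}
\P[\text{the claim fails}]\le2\,\P\big[\exists A\in\cA:\ |a-a'|>t\sqrt{a+a'}\big].
\end{equation}

Swap each pair $(z_i,z'_i)$ independently with probability $1/2$. This preserves
the joint law of the samples. Condition on the $2N$ points before the swaps, and
put $c_i=\ind(z_i\in A)-\ind(z'_i\in A)$. The swaps leave $a+a'$ unchanged and
turn $a-a'$ into $\sum_i\sigma_ic_i$, with independent uniform signs $\sigma_i$.
Since $\sum_ic_i^2\le a+a'$, Hoeffding's inequality (Lemma~\ref{lem:hoeffding})
shows that $|a-a'|>t\sqrt{a+a'}$ has probability at most $2e^{-t^2/2}$. There
are at most $M$ patterns to consider, so the right side of \eqref{eq:ghost} is
at most $4Me^{-t^2/2}=\gamma$.
\end{proof}

\begin{lemma}[Distance from a teacher to $h^*$]\label{lem:teacher}
Suppose that TNC holds. Let $\hat h$ be an ERM on $N$ i.i.d.\ draws from $\cD$,
and let $\gamma\in(0,1)$. With probability at least $1-\gamma$,
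\[
\Dis(\hat h,h^*)^{2-\tau}\le\eta^2\Big(64\,\frac{d\log(2N+1)+\log(8/\gamma)}N\Big)^{\tau}.
\]
\end{lemma}

\begin{proof}
For $h\in\cH$, consider the events on which $h$ loses to $h^*$ and beats it,
\[
A_h=\{(x,y):h(x)\ne y=h^*(x)\},\qquad B_h=\{(x,y):h(x)=y\ne h^*(x)\}.
\]
By Sauer's lemma (Lemma~\ref{lem:sauer}), Lemma~\ref{lem:sqrt} applies to the
family of all these events with $M=2(2N+1)^d$. Assume its conclusion, and call
the error bound $s=\sqrt{8\log(4M/\gamma)/N}$. Let $p=\cD(A_{\hat h})$ and
$q=\cD(B_{\hat h})$, so that
\[
p+q=\Dis(\hat h,h^*),\qquad p-q=\Err(\hat h)-\Err(h^*)\ge0 .
\]
As $\hat h$ is an ERM, $A_{\hat h}$ contains no more sample points than
$B_{\hat h}$. Hence $0\le\sqrt p-\sqrt q\le2s$. By TNC and the right half of
\eqref{eq:squares},
\[
(p+q)^2\le\eta^2(p-q)^{2\tau}\le\eta^2\big(8s^2(p+q)\big)^\tau .
\]
Thus $(p+q)^{2-\tau}\le\eta^2(8s^2)^\tau$, which is the assertion.
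\end{proof}

\subsection{From the Teachers to the Student}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
\bar d=d\log\big(3(m+n)\big)+\log\frac{32n}\beta,\qquad
L=\log\frac{4m}{\min\{\delta,\beta\}},\qquad
\rho=\eta^{\frac2{2-\tau}}\Big(\frac{128\,\bar dK}n\Big)^{\frac\tau{2-\tau}} .
\]
Steps 1--4 show that whenever
\begin{equation}\label{eq:conditions}
T>6m\rho+16\log(16/\beta)\qquad\text{and}\qquad K\ge36\lambda L+6,
\end{equation}
we have, with probability at least $1-\beta$,
\begin{equation}\label{eq:bound}
\Dis(\hat h^S,h^*)\le\frac{4T+16\,\bar d}m .
\end{equation}
Each of these steps discards an event of probability at most $\beta/4$. We may
assume in them that $T<m$, since otherwise \eqref{eq:bound} is trivial. Then
$\rho<1$ by \eqref{eq:conditions}, and so $K\le n$.

\medskip\noindent\textbf{Step 1: The teachers.}
Each teacher has between $n/(2K)$ and $n$ examples. Lemma~\ref{lem:teacher} with
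$\gamma=\beta/(4K)$ and a union bound give $\Dis(\hat h_k,h^*)\le\rho$ for every
$k$.

\medskip\noindent\textbf{Step 2: The contested region.}
Let $U$ be the set of $x\in\cX$ at which at least $K/3$ teachers disagree with
$h^*$. At a random $x$ the expected number of such teachers is at most $K\rho$,
so $\cD_\cX(U)\le3\rho$ by Markov's inequality. The public points are
independent of $U$. By Lemma~\ref{lem:sqrt} for the single event $U$, with $M=1$
and $\gamma=\beta/4$, the number of public points in $U$ is at most
\[
\Big(\sqrt{3m\rho}+\sqrt{8\log(16/\beta)}\Big)^2\le6m\rho+16\log(16/\beta)<T .
\]

\medskip\noindent\textbf{Step 3: The pseudo-labels.}
The tests in Algorithm~\ref{alg:pate} use at most $m$ variables $\Lap(2\lambda)$
and at most $m$ variables $\Lap(\lambda)$, which we draw in advance. Except with
probability $me^{-L}\le\beta/4$, the former are all at least $-2\lambda L$ and
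the latter are all at most $\lambda L$. Also $w\le3\lambda L$, because $T<m$. If
$x_j\notin U$, then the majority vote is $h^*(x_j)$ and its margin exceeds
$K/3$, so
\[
\mathrm{dist}_j+\Lap(2\lambda)>\frac K6-1-2\lambda L\ge4\lambda L\ge\hat w .
\]
Thus only points of $U$ can be refused. There are fewer than $T$ of them, so the
loop runs to the end, and every $x_j\notin U$ gets the pseudo-label $h^*(x_j)$.

\medskip\noindent\textbf{Step 4: The student.}
By Steps 2 and 3, $h^*$ makes fewer than $T$ mistakes on the pseudo-labels, and
therefore so does the ERM $\hat h^S$. Hence the two disagree on fewer than $2T$
public points. Apply Lemma~\ref{lem:sqrt} to the public points and the events
$\{x:h(x)\ne h^*(x)\}$, $h\in\cH$, with $M=(2m+1)^d$ and $\gamma=\beta/4$. Its
conclusion covers every $h\in\cH$ and does not involve the pseudo-labels, so it
applies to $\hat h^S$. Since $\log(4M/\gamma)\le\bar d$,
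\[
m\,\Dis(\hat h^S,h^*)\le\Big(\sqrt{2T}+\sqrt{8\bar d}\Big)^2\le4T+16\,\bar d ,
\]
which is \eqref{eq:bound}.

\medskip\noindent\textbf{Step 5: The parameters.}
Let
\[
\kappa=\frac{160L\sqrt{\log(2/\delta)}}\epsilon,\qquad
T_0=\bigg((12m)^{2-\tau}\eta^2\Big(\frac{128\,\bar d\kappa}n\Big)^\tau\bigg)^{\frac2{4-3\tau}},
\]
and choose
\begin{equation}\label{eq:choice}
T=\big\lceil T_0+32\log(16/\beta)\big\rceil,\qquad K=\big\lfloor\kappa\sqrt T\big\rfloor .
\end{equation}
These have the sizes stated in the theorem, as $\bar d=\tilde O(d)$ and
$\kappa=\tilde O(1/\epsilon)$. From $K\le\kappa\sqrt T$ and $T_0\le T$ we get
\[
(12m\rho)^{2-\tau}\le T_0^{(4-3\tau)/2}\,T^{\tau/2}\le T^{2-\tau}.
\]
So $6m\rho\le T/2$, while $16\log(16/\beta)<T/2$. This is the first condition in
\eqref{eq:conditions}. For the second, $\epsilon\le\log(1/\delta)$ gives
$\lambda\le4\sqrt{T\log(2/\delta)}/\epsilon$, so
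$36\lambda L\le0.9\,\kappa\sqrt T$. Moreover $\kappa\ge160$, because
$L\ge\epsilon$ and $\delta\le1/2$. Hence
$36\lambda L+6\le\kappa\sqrt T-1\le K$.

The excess risk is at most $\Dis(\hat h^S,h^*)$, so \eqref{eq:bound} yields
\[
\Err(\hat h^S)-\Err(h^*)\le\frac{4T_0}m+\tilde O\Big(\frac dm\Big)
=\tilde O\bigg(\Big(\frac{md^2}{n^2\epsilon^2}\Big)^{\frac\tau{4-3\tau}}+\frac dm\bigg),
\]
where the exponent of $m$ is $\frac{2(2-\tau)}{4-3\tau}-1=\frac\tau{4-3\tau}$.
\end{proof}

\begin{remark}[Other choices of $K$ and $T$]
The bound \eqref{eq:bound} holds for every pair satisfying
\eqref{eq:conditions}, with no restriction on $\epsilon$. In particular, a
larger constant or an extra logarithmic factor in $K$ only enlarges $\kappa$ by
that factor, and the rate is unchanged.
\end{remark}

\section{Conclusion}
The fast rate of PATE under Tsybakov noise follows from one sampling inequality
for square roots of probabilities. It is applied to the events on which a
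teacher loses to or beats $h^*$, to the region where the vote is contested, and
to the region where the student differs from $h^*$. The noise condition enters
in a single line of Lemma~\ref{lem:teacher}. The voting mechanism enters only in
Step 3, so the same argument serves any mechanism that reports all votes outside
the contested region correctly with high probability.

\appendix
\section{Technical Lemmas}

Besides Markov's inequality, the proof uses the following two textbook facts.

\begin{lemma}[\citealp{sauer1972}]\label{lem:sauer}
A class of VC dimension $d$ labels any $r$ points in at most
$\sum_{i=0}^d\binom ri\le(r+1)^d$ ways.
\end{lemma}

\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, let
$c_1,\dots,c_N$ be real numbers, and let $t>0$. Then
\[
\P\bigg[\Big|\sum_{i=1}^N\sigma_ic_i\Big|>t\Big(\sum_{i=1}^Nc_i^2\Big)^{1/2}\bigg]\le2e^{-t^2/2}.
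\]
\end{lemma}

\end{document}
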